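# A SHARP THRESHOLD FOR THE SWITCHING EXPONENT IN A QUASI-NEWTON TRUST REGION METHOD WITH A BI-OBJECT STRATEGY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The augmented Lagrangian trust region method of Kou, Chen, Dai and Han judges a step by the objective function when the predicted reduction is at least $\delta v^\gamma$, where $v$ is half the squared constraint violation and $\gamma>1$. Its convergence theory assumes bounded Hessian approximations. We study the method with the Powell symmetric Broyden (PSB) update, for which classical trust region methods need no such assumption. For every $\gamma>1$ and every integer $r\ge2$, we construct a $C^r$ problem, of dimension depending on $\gamma$ and $r$, and initial data for which no limit point is stationary. The constraint gradients are independent everywhere, the iterates and penalty parameters are bounded, the matrices are positive definite, and every trial step is accepted. For $1/2\le\gamma\le1$, every infinite run has a stationary limit point, provided that it stays in a compact set on which the constraint gradients are independent. This positive result uses least-norm feasibility steps and a safeguard at exactly feasible iterates. With the BFGS or DFP update, failure is possible for every $\gamma>1/2$, even though the matrices grow at most linearly.

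*Mathematics subject classification:* 90C53, 90C55, 90C30, 65K05.

*Key words:* Equality constrained optimization; Bi-object strategy; Quasi-Newton update; Global convergence; Counterexample.

## 1. Introduction

Augmented Lagrangian methods combine well with trust regions, because a quadratic model of the augmented Lagrangian can be minimized over a single ball whether or not the linearized constraints are consistent [16]. Kou, Chen, Dai and Han [9] compute trial steps in this way and accept them by the bi-object strategy of [3]. The violation $v=\frac12\|c\|^2$ is kept below a nonincreasing bound, as in funnel methods [7, 8]. A step $d$ is judged by the objective function when its predicted reduction satisfies
$$pred^f(d)\ge\delta v^\gamma. \tag{1.1}$$
The switching exponent in [9] is any $\gamma>1$, and the experiments there use $\gamma=2.1$.

The analyses in [7–9] assume that the model Hessians $B_k$ are bounded. Quasi-Newton updates do not guarantee this, and classical trust region methods do not need it. Powell proved global convergence with the PSB update [13], and later with any matrices satisfying $\|B_k\|=O(k)$ [14]. Toint [15] proved convergence under a weaker divergent series condition. Yuan [18] extended Powell's results to composite nonsmooth functions, which include exact penalty functions. Sharp complexity bounds with growing matrices are given in [6, 10]. All these results measure progress by a single function. We ask whether the guarantee survives when that function is replaced by the bi-object strategy.

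A short calculation locates the difficulty. Let $G$ be the gradient of the Lagrangian at the multiplier estimate $\lambda$. Suppose that $B$ is positive definite, that $Bd=-G$, and that $d$ satisfies the linearized constraints. Then
$$pred^f(d)=\tfrac12d^TBd+\lambda^Tc. \tag{1.2}$$
When $G$ is bounded away from zero, the first term is at least of order $1/\|B\|$. The second term can cancel it when $\|c\|$ has the same order, and then (1.1) secures only a reduction of order $\|B\|^{-2\gamma}$. Since PSB matrices grow at most like $\sqrt k$, this points to the series $\sum k^{-\gamma}$. The matrices, however, are not at our disposal. A counterexample must make the update itself grow at almost its maximal rate while the cancellation persists.

We prove the following results.

- With the PSB update, the method of [9] can fail for **every** $\gamma>1$, which is the whole range allowed there (Theorem 5.1). The examples have any prescribed finite smoothness, bounded iterates, and constraint gradients that are independent everywhere.
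- For $1/2\le\gamma\le1$, the method with the PSB update is globally convergent in the subsequential sense if the iterates and multipliers are bounded (Theorem 4.2). This uses the two provisions of Remark 2.1, neither of which affects the counterexamples.
- For $\gamma>1/2$ and $1/(2\gamma)<p\le1$, the BFGS and DFP updates can produce the same failure with $\|B_k\|=O(k^p)$ (Theorem 5.2). Theorem 4.1 excludes this for $p\le1/(2\gamma)$. Among exponents $\gamma\ge1/2$, therefore, only $\gamma=1/2$ retains Powell's guarantee under linear growth.

These results do not contradict [9]. They show that its boundedness assumption cannot be replaced by the use of any of these standard updates.

The closest earlier examples known to us are those of Dai [4] and Mascarenhas [11] for the unconstrained BFGS method with line searches. From them we take the picture of long steps that become orthogonal to a nonvanishing gradient. For unconstrained trust region methods, Powell's theorem rules out such a failure whenever $\|B_k\|=O(k)$, so the failure found here is due to the acceptance rule. Prescribing the iterates first and interpolating afterwards is a standard device; see [2]. Trading dimension for smoothness goes back to Whitney [17].

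Section 2 states the algorithm, and Section 3 shows that it is well defined. Convergence is proved in Section 4, and the counterexamples are constructed in Section 5.

## 2. The Algorithm

The problem is
$$\min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{2.1}$$
with $f:R^n\to R$ and $c:R^n\to R^m$. Write $g=\nabla f$, $A=(\nabla c_1,\dots,\nabla c_m)$ and $v=\frac12\|c\|^2$. A subscript $k$ denotes evaluation at $x_k$. Let $\lambda_k$ minimize $\|g_k-A_k\lambda\|$ and put $G_k=g_k-A_k\lambda_k$, so that $A_k^TG_k=0$. The models are
$$m_k(d)=\tfrac12\|c_k+A_k^Td\|^2,\qquad q_k(d)=G_k^Td+\tfrac12d^TB_kd+\sigma m_k(d),$$
where $B_k$ is symmetric and $\sigma>0$. For a radius $\Delta$, the steps $d$ and $d^c$ solve, respectively,
$$\min q_k(d)\quad\text{s.t.}\quad\|d\|\le\Delta, \tag{2.2}$$
$$\min m_k(d)\quad\text{s.t.}\quad\|d\|\le\Delta^c:=\kappa_n\min\{1,\Delta^\mu\}\Delta. \tag{2.3}$$
The predicted and actual reductions are
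$$pred_k^f(d)=-g_k^Td-\tfrac12d^TB_kd,\qquad ared_k^f(d)=f_k-f(x_k+d),$$
$$pred_k^c(d)=m_k(0)-m_k(d),\qquad ared_k^c(d)=v_k-v(x_k+d).$$

If $c_k\ne0$, the penalty parameter is raised until
$$pred_k^c(d)\ge\epsilon_1pred_k^c(d^c),\qquad q_k(0)-q_k(d)\ge\epsilon_2\sigma\,pred_k^c(d^c). \tag{2.4}$$
If $c_k=0$, it is raised until
$$pred_k^f(d)\ge\tfrac12\big(q_k(0)-q_k(d)\big). \tag{2.5}$$
The bi-object strategy uses four tests and one update:
$$pred_k^f(d)\ge\delta v_k^\gamma, \tag{2.6}$$
$$ared_k^f(d)\ge\eta^fpred_k^f(d), \tag{2.7}$$
$$v(x_k+d)\le v_k^{\max}, \tag{2.8}$$
$$ared_k^c(d^c)\ge\eta^cpred_k^c(d^c), \tag{2.9}$$
$$v_{k+1}^{\max}=\max\{\beta_1v_k^{\max},\ v_{k+1}+\beta_2(v_k-v_{k+1})\}. \tag{2.10}$$

**Algorithm 2.1.**

*Step 0.* Choose $x_0$, $B_0$, $\delta>0$, $\gamma\ge1/2$, $0<\epsilon_2<\epsilon_1<1$, $0<\Delta_{\min}<\Delta_{\max}$ and $\kappa_n,\mu,\eta^f,\eta^c,\gamma_1,\beta_1,\beta_2\in(0,1)$. Set $v_0^{\max}=\max\{1,v_0\}$ and $k=0$.

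*Step 1.* Stop if $c_k\ne0$ and $A_kc_k=0$, or if $c_k=0$ and $G_k=0$. Otherwise choose $\Delta\in[\Delta_{\min},\Delta_{\max}]$ and $\sigma>0$.

*Step 2.* Compute a solution $d$ of (2.2) and the least-norm solution $d^c$ of (2.3). If the applicable test, (2.4) or (2.5), fails, set $\sigma:=10\sigma$ and repeat Step 2.

*Step 3.* If (2.6)–(2.8) hold, set $x_{k+1}=x_k+d$ and $v_{k+1}^{\max}=v_k^{\max}$ (an *$f$-iteration*). If (2.6) fails and (2.9) holds, set $x_{k+1}=x_k+d^c$ and apply (2.10) (a *$c$-iteration*). In all other cases set $\Delta:=\gamma_1\Delta$ and return to Step 2.

*Step 4.* Compute $\lambda_{k+1}$ and $B_{k+1}$, increase $k$ by one, and go to Step 1.

The quasi-Newton updates use the customary pair [12]
$$d_k=x_{k+1}-x_k,\qquad y_k=(g_{k+1}-A_{k+1}\lambda_{k+1})-(g_k-A_k\lambda_{k+1}). \tag{2.11}$$
With indices omitted, the PSB update is
$$B_+=B+\frac{(y-Bd)d^T+d(y-Bd)^T}{\|d\|^2}-\frac{d^T(y-Bd)}{\|d\|^4}dd^T. \tag{2.12}$$
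The convex Broyden class, with $0\le\phi\le1$, is
$$B_+=B-\frac{Bdd^TB}{d^TBd}+\frac{yy^T}{y^Td}+\phi\,(d^TBd)\Big(\frac{y}{y^Td}-\frac{Bd}{d^TBd}\Big)\Big(\frac{y}{y^Td}-\frac{Bd}{d^TBd}\Big)^T. \tag{2.13}$$
It contains BFGS ($\phi=0$) and DFP ($\phi=1$).

**Remark 2.1.** Algorithm 2.1 is the method of [9], with an exact stopping test, a wider range of $\gamma$, and two further provisions. First, [9] allows any solution of (2.3), and we take the one of least norm. Second, at an exactly feasible iterate [9] asks only for $pred_k^f(d)>0$, and we ask for (2.5). The runs in Section 5 are also runs of the unmodified method.

**Remark 2.2.** In [9], iteration $k\ge1$ starts with $\sigma=\|\lambda_k\|_\infty+1$. Our results hold for all choices of $\sigma$ and $\Delta$ in Step 1.

## 3. Well Definedness

Sections 3 and 4 use the first two assumptions of [9].

**Assumption A**

A1. $f$ and $c$ are of class $C^2$ on $R^n$.

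A2. The iterates lie in a compact set $\Omega$.

Put
$$w_k=\|c_k\|,\qquad\tau_k=\sqrt{2v_k^{\max}},\qquad H_k=\max\{1,\|B_0\|,\dots,\|B_k\|\}.$$
We write $a\lesssim b$, or $b\gtrsim a$, if $a\le Cb$ with a constant $C$ independent of $k$, $\sigma$ and $\Delta$. A *trial* is one execution of Step 3.

The first lemma collects Taylor's theorem, the Cauchy decrease for (2.3), and an immediate induction on (2.8)–(2.10).

**Lemma 3.1.** *Under Assumption A, for $\|d\|\le\Delta_{\max}$,*
$$|ared_k^f(d)-pred_k^f(d)|\lesssim H_k\|d\|^2,\qquad\|c(x_k+d)-c_k-A_k^Td\|\lesssim\|d\|^2.$$
*Moreover, $pred_k^c(d^c)\gtrsim\|A_kc_k\|\min\{\Delta^c,\|A_kc_k\|\}$. The sequence $\{\tau_k\}$ is positive and nonincreasing, and $w_k\le\tau_k$.*

**Lemma 3.2.** *If Algorithm 2.1 does not stop at $x_k$, it finds $x_{k+1}$ after finitely many executions of Step 2.*

*Proof.* Suppose first that $c_k\ne0$. Then $A_kc_k\ne0$ and $pred_k^c(d^c)>0$. Fix $\Delta$, and let $Q$ bound $|G_k^Td+\frac12d^TB_kd|$ on the ball. From $q_k(d)\le q_k(d^c)$ we obtain
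$$pred_k^c(d)\ge pred_k^c(d^c)-2Q/\sigma,\qquad q_k(0)-q_k(d)\ge\sigma\,pred_k^c(d^c)-Q.$$
Thus (2.4) holds for large $\sigma$. For small $\Delta$, (2.6) fails, and (2.9) holds by Lemma 3.1.

Suppose next that $c_k=0$, so that $G_k\ne0$. The function $m_k$ vanishes along $G_k$. Hence, for every $\sigma$,
$$q_k(0)-q_k(d)\ge\tfrac12\|G_k\|\min\{\Delta,\|G_k\|/H_k\}.$$
Also
$$pred_k^f(d)-\big(q_k(0)-q_k(d)\big)=\tfrac\sigma2\|A_k^Td\|^2-\lambda_k^TA_k^Td\ge-\frac{\|\lambda_k\|^2}{2\sigma}.$$
Thus (2.5) holds for large $\sigma$, and it implies (2.6). For small $\Delta$ it gives $pred_k^f(d)\ge\|G_k\|\Delta/4$, and then (2.7) and (2.8) follow from Lemma 3.1. □

The next bound is a consequence of the least-change property of the PSB update [5].

**Lemma 3.3.** *Under Assumption A, if $\{\lambda_k\}$ is bounded and (2.12) is used, then $H_k=O(\sqrt k)$.*

*Proof.* Let $P$ be the orthogonal projector onto $d_k^\perp$. Then $PB_{k+1}P=PB_kP$ and $B_{k+1}d_k=y_k$. Writing $B_{k+1}$ in an orthonormal basis containing $d_k/\|d_k\|$ gives
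$$\|B_{k+1}\|_F^2\le\|B_k\|_F^2+2\|y_k\|^2/\|d_k\|^2.$$
The last term is bounded by (2.11). □

## 4. Global Convergence

A point is *stationary* if $c=0$ and $g\in\operatorname{range}A$ there. We call a point *critical* if it is one of the three outcomes admitted in [9]: a stationary point, a feasible point with dependent constraint gradients, or an infeasible point with $Ac=0$.

In Lemmas 4.1 and 4.2 we suppose that Assumption A holds, that the run is infinite, and that **no limit point is critical**. By compactness there are $\kappa\in(0,1]$ and $k_0$ such that, for $k\ge k_0$,
$$\|A_kc_k\|\ge\kappa w_k,\qquad\text{and}\qquad w_k\le\kappa\ \Longrightarrow\ A_k^TA_k\succeq\kappa^2I,\ \ \|G_k\|\ge\kappa. \tag{4.1}$$
When $w_k\le\kappa$, it follows that $\|\lambda_k\|\lesssim1$, and that $t_k=-A_k(A_k^TA_k)^{-1}c_k$ satisfies $\|t_k\|\le w_k/\kappa$.

**Lemma 4.1.** *Every trial of an iteration $k\ge k_0$ has the following properties.*

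(a) *$\|d^c\|\lesssim\min\{w_k,\Delta^c\}$ and $pred_k^c(d^c)\gtrsim w_k\min\{w_k,\Delta^c\}$.*

(b) *If (2.9) fails, then $\Delta\gtrsim1$.*

(c) *If (2.8) fails, then $\Delta\gtrsim\tau_k+\sqrt{w_k}$.*

(d) *If the trial ends a $c$-iteration, then for each fixed $\nu>0$,*
$$\tau_k^\nu-\tau_{k+1}^\nu\gtrsim w_k^{\nu-1}\min\{w_k,\Delta^c\}.$$

*Proof.* (a) The second estimate follows from Lemma 3.1 and (4.1). If $w_k\le\kappa$, then either $d^c=t_k$ or $\|d^c\|\le\Delta^c<\|t_k\|$. If $w_k>\kappa$, then $\|d^c\|\le\Delta^c\le\Delta_{\max}\lesssim w_k$. This gives the first estimate.

(b) By Lemma 3.1 and (a),
$$|ared_k^c(d^c)-pred_k^c(d^c)|\lesssim(w_k+\|d^c\|^2)\|d^c\|^2\lesssim w_k\|d^c\|^2,$$
whereas $pred_k^c(d^c)\gtrsim w_k\|d^c\|$. Failure of (2.9) therefore forces $\Delta\ge\|d^c\|\gtrsim1$.

(c) If $w_k=0$, then $\tau_k<\|c(x_k+d)\|\lesssim\Delta$. Let $w_k>0$. Since $pred_k^c(d)\le w_k(w_k-\|c_k+A_k^Td\|)$, condition (2.4), part (a) and Lemma 3.1 give constants $C,C'>0$ with
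$$\tau_k<\|c(x_k+d)\|\le w_k-C\min\{w_k,\Delta^c\}+C'\Delta^2.$$
If $w_k\le\tau_k/2$, then $\Delta^2\gtrsim\tau_k$. Otherwise we use $w_k\le\tau_k$ to get $\Delta^2\gtrsim\min\{\tau_k,\Delta^c\}$. Because $\mu<1$, the relation $\Delta^2\gtrsim\Delta^c$ implies $\Delta\gtrsim1$. In every case $\Delta\gtrsim\sqrt{\tau_k}\gtrsim\tau_k+\sqrt{w_k}$.

(d) Here $w_k>0$, since (2.6) holds at feasible iterates. By (2.9) and (a),
$$w_k-w_{k+1}\ge(v_k-v_{k+1})/w_k\gtrsim\min\{w_k,\Delta^c\}.$$
If the first term in (2.10) is the maximum, then $\tau_k^\nu-\tau_{k+1}^\nu\ge(1-\beta_1^{\nu/2})w_k^\nu$, which suffices. Otherwise $\tau_{k+1}^2=(1-\rho)w_k^2$, where
$$\rho=(1-\beta_2)(1-w_{k+1}^2/w_k^2)\ge(1-\beta_2)(w_k-w_{k+1})/w_k.$$
Then $\tau_k^\nu-\tau_{k+1}^\nu\ge\big(1-(1-\rho)^{\nu/2}\big)w_k^\nu\ge\min\{1,\nu/2\}\rho w_k^\nu$. □

**Lemma 4.2.** *There is $\epsilon_0\in(0,\kappa]$ such that every iteration $k\ge k_0$ with $w_k\le\epsilon_0/H_k$ is an $f$-iteration and satisfies $pred_k^f(d_k)\gtrsim\min\{1/H_k,\tau_k\}$.*

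*Proof.* Let $w_k\le\kappa$. For a trial with radius $\Delta$, put $s=\frac12\min\{\Delta,\kappa/H_k\}$. We first show that, for a sufficiently small constant $C_1\in(0,\kappa]$,
$$w_k\le C_1s\quad\Longrightarrow\quad pred_k^f(d)\ge\kappa s/4\ge\delta v_k^\gamma. \tag{4.2}$$
The vector $\bar d=t_k-sG_k/\|G_k\|$ has $\|\bar d\|^2\le2s^2\le\Delta^2$ and $m_k(\bar d)=0$. Hence
$$G_k^Td+\tfrac12d^TB_kd\le q_k(d)\le q_k(\bar d)\le-\kappa s+H_ks^2\le-\kappa s/2.$$
If $w_k=0$, then (4.2) follows from (2.5). If $w_k>0$, then (2.4) gives $\|A_k^Td\|\le2w_k$, so $pred_k^f(d)\ge\kappa s/2-2\|\lambda_k\|w_k$. Also $v_k^\gamma\le w_k$, because $\gamma\ge1/2$ and $w_k\le1$. This proves (4.2).

Put $\ell_k=\min\{1/H_k,\ \tau_k+\sqrt{w_k}\}$. A trial with $w_k\le C_1s$ satisfies (2.6). If it violates (2.7), then $s\lesssim H_k\Delta^2$, so $\Delta\gtrsim1/H_k$. If it violates (2.8), Lemma 4.1(c) applies. Thus there is a constant $C_2\in(0,\Delta_{\min}]$, independent of $\epsilon_0$, such that a rejected trial of this kind is followed by a radius of at least $C_2\ell_k$. The first radius is also at least $C_2\ell_k$.

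If $w_k\le\epsilon_0/H_k$, then $w_k\le\sqrt{\epsilon_0}\,\ell_k$. For small $\epsilon_0$, every radius $\Delta\ge C_2\ell_k$ therefore satisfies $w_k\le C_1s$. By induction, all trials of the iteration have $\Delta\ge C_2\ell_k$ and obey the conclusion of (4.2). □

**Theorem 4.1.** *Let Assumption A hold, let $\gamma\ge1/2$, and let the matrices $B_k$ be generated in any way. If Algorithm 2.1 does not stop and $\sum_kH_k^{-2\gamma}=\infty$, then $\{x_k\}$ has a critical limit point.*

*Proof.* We assume that no limit point is critical and show that the series converges. Let $\mathcal F$ and $\mathcal C$ be the sets of $f$-iterations and $c$-iterations with $k\ge k_0$.

For $k\in\mathcal C$, Lemma 4.2 gives $w_k>\epsilon_0/H_k$, and (2.10) gives $\tau_{k+1}\ge\sqrt{\beta_2}\,w_k$. Since $\tau_k$ changes only at $c$-iterations and $H_k$ is nondecreasing, we have $\tau_k\gtrsim1/H_k$ for all $k\ge k_0$.

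It follows that $f_k-f_{k+1}\gtrsim H_k^{-2\gamma}$ for $k\in\mathcal F$. Indeed, this comes from Lemma 4.2 when $w_k\le\epsilon_0/H_k$, and from (2.6) otherwise. For $k\in\mathcal C$, parts (a) and (d) of Lemma 4.1 give
$$|f_{k+1}-f_k|\lesssim\|d_k\|\lesssim\tau_k-\tau_{k+1},$$
which is summable. As $f$ is bounded on $\Omega$, we conclude that $\sum_{\mathcal F}H_k^{-2\gamma}<\infty$.

Now let $k\in\mathcal C$. A trial that satisfies (2.6) and violates (2.7) has $H_k\Delta^2\gtrsim w_k^{2\gamma}$. The other rejections are covered by Lemma 4.1(b) and (c). Since $\sqrt{w_k}\gtrsim w_k^\gamma$, the accepted radius satisfies $\Delta\gtrsim w_k^\gamma H_k^{-1/2}$. Moreover $\Delta^c\gtrsim\Delta^{1+\mu}$, and $w_k^\gamma H_k^{-1/2}\lesssim w_k$ because $1/H_k\lesssim w_k$. Hence
$$\min\{w_k,\Delta^c\}\gtrsim\big(w_k^\gamma H_k^{-1/2}\big)^{1+\mu}.$$
Apply Lemma 4.1(d) with $\nu=(\gamma+\frac12)(1-\mu)$. Since $2\gamma>(1+\mu)/2$, we obtain
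$$\tau_k^\nu-\tau_{k+1}^\nu\gtrsim w_k^{2\gamma-(1+\mu)/2}H_k^{-(1+\mu)/2}\gtrsim H_k^{-2\gamma}.$$
Thus $\sum_{\mathcal C}H_k^{-2\gamma}<\infty$ as well. □

**Theorem 4.2.** *Let Assumption A hold, let $1/2\le\gamma\le1$, and let the PSB update be used. If $\{\lambda_k\}$ is bounded, Algorithm 2.1 stops at a critical point or has a critical limit point. In particular, if $A(x)$ has full column rank on $\Omega$, it stops at a stationary point or has a stationary limit point.*

*Proof.* Lemma 3.3 gives $H_k^{-2\gamma}\gtrsim1/k$ for $k\ge1$, so Theorem 4.1 applies. Full column rank on $\Omega$ makes the multipliers bounded and every critical point in $\Omega$ stationary. □

## 5. Counterexamples

Fix any admissible parameters in Algorithm 2.1. By a *$C^r$ failure* of an update we mean a problem (2.1) with $m=2$ and $f,c\in C^r(R^n)$, together with initial data $x_0$ and $B_0$, that has the following properties for all choices in Step 1.

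- **F1.** The problem is feasible, $f$ is coercive, and $A(x)$ has rank two for all $x\in R^n$.
- **F2.** The run is infinite, $\{x_k\}$ and $\{\lambda_k\}$ are bounded, and every $B_k$ is positive definite.
- **F3.** Step 2 never raises $\sigma$. Each first trial is accepted as an $f$-iteration, with $ared_k^f=pred_k^f$.
- **F4.** $c_k\to0$ and $\|G_k\|\to1$.

By F1 the problem has a global minimizer, and that minimizer is stationary. By F1 and F4, no limit point of the run is critical. With the choice in Remark 2.2, the penalty parameters are bounded.

The first lemma reduces the construction of a failure to that of a sequence of points and matrices.

**Lemma 5.1.** *Let $r\ge2$ be an integer, let $0<p\le1$, and let $0<r\theta<\min\{p,2\gamma p-1\}$. Suppose that points $x_k=(u_k,z_k)$ and positive definite matrices $B_k=O(k^p)$ are given for all large $k$. Define*
$$d_k=x_{k+1}-x_k,\qquad G_k=-B_kd_k,\qquad y_k=B_{k+1}d_k,\qquad N_k=y_k+G_k-G_{k+1}.$$
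*Assume that $B_{k+1}$ arises from $(B_k,d_k,y_k)$ by a fixed update, (2.12) or (2.13), and that the following hold.*

(i) *The sequence $\{u_k\}$ is bounded, $\|u_{k+1}-u_k\|\to1$, and $\|u_k-u_l\|\ge Ck^{-\theta}$ for all $l\ne k$ and some $C>0$. The twelve sets $\{u_k:k\equiv j\bmod12\}$ have disjoint closures.*

(ii) *$z_k=O(k^{-p})$, $G_k=(0,\bar g_k)+O(k^{-p})$ and $N_k=(0,\varsigma_k\bar e_k)+O(k^{-p})$. Here the unit vectors $\bar g_k$, the coordinate vectors $\bar e_k$ and the signs $\varsigma_k=\pm1$ are 12-periodic, and the signs sum to zero over a period.*

(iii) *$G_k^TN_k=0$.*

*Then the update has a $C^r$ failure with $\|B_k\|=O(k^p)$.*

*Proof.* Multiply all $x_k$ by $\Delta_{\min}/2$ and divide all $B_k$ by the same number. This preserves $G_k$, $y_k$, $N_k$ and the update relation, and now $\|d_k\|\to\Delta_{\min}/2$. Append one more variable $\xi$, with coordinate vector $e_\xi$. Set $\xi=0$ at each $x_k$, and extend $B_k$ by a diagonal entry $1$. The update relation still holds. Choose $a$ with $r\theta<a<\min\{p,2\gamma p-1\}$.

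*The data.* Let $\Lambda_k$ be 12-periodic with $\Lambda_{k+1}-\Lambda_k=\varsigma_k$, and put $\lambda_k=(\Lambda_k,1)^T$. Let $\hat d_k$ be the projection of $d_k$ onto $G_k^\perp$. By (ii), $G_k^Td_k$ and $N_k^Td_k$ are $O(k^{-p})$. In particular, $\|\hat d_k\|\to\Delta_{\min}/2$. Prescribe $c_k=(c_{k,1},c_{k,2})^T$, $A_k$, $g_k$ and $f_k$ by
$$c_{k,1}=-\varsigma_kN_k^Td_k,\qquad c_{k,2}=k^{-1-a}-\tfrac12d_k^TB_kd_k-\Lambda_kc_{k,1},$$
$$A_k=\Big(\varsigma_kN_k,\ \ e_\xi-c_{k,2}\frac{\hat d_k}{\|\hat d_k\|^2}\Big),\qquad g_k=G_k+A_k\lambda_k,\qquad f_k=\sum_{j\ge k}j^{-1-a}.$$
Then $c_k=O(k^{-p})$. Using (iii), we have
$$A_k^TG_k=0,\qquad c_k+A_k^Td_k=0,\qquad\tfrac12d_k^TB_kd_k+\lambda_k^Tc_k=k^{-1-a}. \tag{5.1}$$

*The functions.* Take a smooth partition of unity $\chi_0(u),\dots,\chi_{11}(u)$ with $\chi_j=1$ near the $j$th closure in (i). Define
$$\bar f=\xi+\sum_j\chi_j(u)(\bar g_j+\Lambda_j\bar e_j)^Tz,\qquad\bar c_1=\sum_j\chi_j(u)\bar e_j^Tz,\qquad\bar c_2=\xi.$$
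At $x_k$, their values and gradients differ from the prescribed ones by $O(k^{-a})$.

By (i), the closed balls with centres $x_k$ and radii $\rho_k=C'k^{-\theta}$ are disjoint for a small $C'>0$. Let $\Phi$ be a smooth function supported in the unit ball and equal to $1$ near the origin. To each of the three functions add
$$\sum_{k\ge k_1}\Phi\Big(\frac{x-x_k}{\rho_k}\Big)L_k(x),$$
where $L_k$ is the affine function that corrects its value and gradient at $x_k$. The $k$th term has $C^r$ norm $O(k^{r\theta-a})$, and the supports are disjoint. Hence the series converges in $C^r$, and its norm tends to zero as $k_1\to\infty$. The resulting functions $f,c_1,c_2$ interpolate the data for all $k\ge k_1$.

The derivatives of $(\bar c_1,\bar c_2)$ along $(0,(1,\dots,1),0)$ and $e_\xi$ form the $2\times2$ identity matrix at every point. Thus $A(x)$ has rank two everywhere if $k_1$ is large. The function $|f|$ grows at most linearly. We make $f$ coercive by adding a smooth function of quadratic growth that vanishes on an open ball containing the iterates. Limit points of $\{x_k\}$ are feasible, so F1 holds.

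*The run.* Start from $x_{k_1}$ and $B_{k_1}$, and suppose that the algorithm has reached $x_k$ and $B_k$. It does not stop, since $A_k$ has full rank and $G_k\ne0$. By (5.1), its multiplier is $\lambda_k$. The vector $d_k$ minimizes both $m_k$ and the strictly convex function $G_k^Td+\frac12d^TB_kd$. For large $k_1$, it is therefore the unique solution of (2.2) for all $\sigma>0$ and $\Delta\ge\Delta_{\min}$.

We have $pred_k^c(d_k)=v_k$ and $q_k(0)-q_k(d_k)=\frac12d_k^TB_kd_k+\sigma v_k$. Thus (2.4) holds, and by (1.2) so does (2.5) if $c_k=0$. Relations (1.2) and (5.1) also give
$$pred_k^f(d_k)=k^{-1-a}=ared_k^f(d_k).$$
Furthermore, $v_k^\gamma=O(k^{-2\gamma p})=o(k^{-1-a})$, and $v_{k+1}\le1\le v_k^{\max}$ for large $k_1$. Hence (2.6)–(2.8) hold and $d_k$ is accepted.

Finally, the gradient difference in (2.11) equals
$$G_{k+1}-G_k+A_k(\lambda_{k+1}-\lambda_k)=G_{k+1}-G_k+N_k=y_k.$$
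So the update produces $B_{k+1}$, and F2–F4 follow by induction. □

The separation in (i) is supplied by a rotation in a space of high dimension.

**Lemma 5.2.** *Let $T$ be a positive integer and $\theta=2/T$. There are an orthogonal matrix $R$ of order $4T+4$ and a vector $\bar u$ such that $\bar u_k=R^k\bar u$ and $\bar D_k=\bar u_{k+1}-\bar u_k$ have the following properties.*

(a) *None of $\pm1,\pm i,e^{\pm i\pi/3}$ is an eigenvalue of $R$. The $\bar D_k$ are unit vectors, and any $4T+4$ consecutive ones span the space.*

(b) *$\bar D_k^TR\bar D_k=0$ and $\bar D_k^T(R+R^{-1})^{-1}\bar D_k=0$.*

(c) *Both $u_k=(\bar u_k,k^{-\theta})$ and $u_k=(1+k^{-\theta})\bar u_k$ satisfy condition* (i) *of Lemma 5.1.*

*Proof.* For each integer $l\ge1$, the set of $(\psi_1,\dots,\psi_T)\in[0,2\pi)^T$ with $\max_j|e^{il\psi_j}-1|<l^{-\theta}$ has measure $O(l^{-2})$. By the Borel–Cantelli lemma, almost every choice admits a constant $C>0$ such that
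$$\max_j|e^{il\psi_j}-1|\ge Cl^{-\theta}\qquad(l\ge1). \tag{5.2}$$
Put $\psi_0=\pi/6$. Fix a choice satisfying (5.2) for which the $4T+4$ numbers $\pm e^{\pm i\psi_j}$, $0\le j\le T$, are distinct and avoid the values in (a).

Identify the space with $\mathbb C^{2T+2}$. Let $R$ multiply the coordinates by $e^{i\psi_j}$ and $-e^{i\psi_j}$, $0\le j\le T$. Let $\bar D_0$ be the unit vector with equal positive coordinates, and put $\bar u=(R-I)^{-1}\bar D_0$. As a real matrix, $R$ has simple eigenvalues, and $\bar D_0$ has a nonzero component along each eigenvector. This gives (a). In (b), the contributions of paired coordinates cancel.

For either sequence in (c),
$$\|u_k-u_l\|\ge\|\bar u_k-\bar u_l\|,\qquad\|u_k-u_l\|\ge\min\{1,\|\bar u\|\}\,|k^{-\theta}-l^{-\theta}|.$$
The first bound and (5.2) give the separation when $l\le2k$. The second gives it when $l>2k$. The coordinate belonging to $e^{i\psi_0}$ stays away from zero, and its argument determines $k$ modulo $12$. The remaining parts of (i) are immediate. □

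**Theorem 5.1.** *For every $\gamma>1$ and every integer $r\ge2$, the PSB update has a $C^r$ failure.*

*Proof.* We verify the hypotheses of Lemma 5.1 with $p=1/2$. Choose $T>2r/\min\{\gamma-1,1/2\}$ and $\theta=2/T$. Take $u_k=(\bar u_k,k^{-\theta})$, $D_k=u_{k+1}-u_k$ and $z\in R^2$. The steps and matrices will have the form
$$d_k=\begin{pmatrix}D_k\\\zeta_k\end{pmatrix},\qquad B_k=\begin{pmatrix}K_k&E_k\\E_k^T&M_k\end{pmatrix}.$$
Let $\alpha_k=1,1,-1,-1$ for $k\equiv0,1,2,3\pmod4$, and put
$$b_k=\big(\alpha_{k+1},(-1)^k\big)^T,\qquad h_k=\tfrac12b_k-(\alpha_k,0)^T.$$
Over one period, the sequences $\alpha_k$, $\alpha_{k+1}$ and $(-1)^k$ have mean zero and are mutually orthogonal. Therefore
$$\sum_{j=k}^{k+3}h_j=0,\qquad\sum_{j=k}^{k+3}b_jh_j^T=2I. \tag{5.3}$$

*The block $E_k$.* In its first $4T+4$ rows, let the two columns of $E_k$ be
$$(I+R^2)^{-1}(\alpha_kR-\alpha_{k+1}I)\bar D_k\qquad\text{and}\qquad-(-1)^k(I+R)^{-1}\bar D_k.$$
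Let its last row be $\sum_{j\ge k}\big(j^{-\theta}-(j+1)^{-\theta}\big)b_j^T$. Then $\{E_k\}$ is bounded, and
$$E_{k+1}-E_k=D_kb_k^T,\qquad E_k^TD_k=-\tfrac12b_k+O(1/k). \tag{5.4}$$
The first identity uses $\alpha_{k+2}=-\alpha_k$ and $\bar D_{k+1}=R\bar D_k$. The second uses Lemma 5.2(b) and the fact that $(I+Q)^{-1}$ has symmetric part $I/2$ when $Q$ is orthogonal.

*The block $K_k$.* Let $e$ be the last coordinate vector of the $u$-space. For a constant $\Gamma>0$, put
$$\varrho_k=\Gamma k^{-3/2},\qquad K_k=ee^T+\sum_{j\ge k}\varrho_jD_jD_j^T.$$
The sums of $\bar D_j\bar D_j^T$ over $4T+4$ consecutive indices are positive definite and orthogonally similar to one another. Also $e^TD_j=O(1/j)$. Using $(s+t)^2\ge s^2/2-t^2$, we obtain $K_k\succeq C\Gamma k^{-1/2}I$ for large $k$, with $C>0$ independent of $\Gamma$. Fix $\Gamma$ so that $C\Gamma>\sup_k\|E_k\|^2$. By the Schur complement, for large $k$,
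$$M_k\succeq\sqrt k\,I\quad\Longrightarrow\quad B_k\succ0. \tag{5.5}$$
We also have $K_kD_k=O(k^{-1/2})$.

*The recursion.* Start at a large index $k_0$ with $M_{k_0}=\sqrt{2k_0}\,I$ and $\omega_{k_0}=0$. Define
$$\zeta_k=M_k^{-1}\big(h_k+(\omega_k,0)^T\big),\qquad M_{k+1}=M_k+b_k\zeta_k^T+\zeta_kb_k^T+\varrho_k\zeta_k\zeta_k^T. \tag{5.6}$$
The scalars $\omega_k$ are chosen below. Comparing blocks shows that
$$B_{k+1}-B_k=\pi_kd_k^T+d_k\pi_k^T,\qquad\pi_k=\big(-\tfrac12\varrho_kD_k,\ b_k+\tfrac12\varrho_k\zeta_k\big).$$
With $y_k=B_{k+1}d_k$, this gives $y_k-B_kd_k=\|d_k\|^2\pi_k+(\pi_k^Td_k)d_k$. Substitution into (2.12) shows that $B_{k+1}$ is exactly the PSB update of $B_k$.

We maintain by induction the bounds
$$\|M_k-\sqrt{2k}\,I\|\le1,\qquad|\omega_k|\le\tfrac12. \tag{5.7}$$
The constants below are independent of $k_0$. Under (5.7), both $\zeta_k$ and $M_{k+1}-M_k$ are $O(k^{-1/2})$. By (5.4) and (5.6),
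$$G_k=\Big(O(k^{-1/2}),\ (\alpha_k-\omega_k,0)^T+O(1/k)\Big), \tag{5.8}$$
$$(B_{k+1}-B_k)d_k=\Big(O(k^{-1/2}),\ b_k+O(1/k)\Big).$$
Estimate (5.8) also holds at index $k+1$, uniformly for $|\omega_{k+1}|\le1/2$. Since $N_k=(B_{k+1}-B_k)d_k-G_{k+1}$, we get
$$N_k=\Big(O(k^{-1/2}),\ \big(\omega_{k+1},(-1)^k\big)^T+O(1/k)\Big), \tag{5.9}$$
and hence
$$G_k^TN_k=(\alpha_k-\omega_k)\omega_{k+1}+O(1/k).$$
This is continuous in $\omega_{k+1}$, and $|\alpha_k-\omega_k|\ge1/2$. For large $k_0$ it has opposite signs at $\omega_{k+1}=\pm1/2$. Choose $\omega_{k+1}$ to be a zero between these values. Then (iii) holds and $\omega_{k+1}=O(1/k)$.

*Growth of $M_k$.* While (5.7) holds, $M_{k+1}^{-1}-M_k^{-1}=O(k^{-3/2})$. Thus $\zeta_j=M_k^{-1}h_j+O(k^{-3/2})$ for $k\le j\le k+3$. By (5.3),
$$M_{k+4}=M_k+4M_k^{-1}+O(k^{-3/2}),\qquad\sum_{j=k}^{k+3}\zeta_j=O(k^{-3/2}). \tag{5.10}$$
The function $t\mapsto t+4/t$ is 1-Lipschitz on $[2,\infty)$, and it maps $\sqrt{2k}$ to $\sqrt{2(k+4)}+O(k^{-3/2})$. Applying it to the eigenvalues of $M_k$ gives
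$$\|M_{k+4}-\sqrt{2(k+4)}\,I\|\le\|M_k-\sqrt{2k}\,I\|+O(k^{-3/2}).$$
Sum over complete blocks of four steps and add at most three single steps. This gives $\|M_k-\sqrt{2k}\,I\|=O(k_0^{-1/2})$, up to and including the first index at which (5.7) could fail. For large $k_0$, therefore, (5.7) never fails.

Now $\|B_k\|=O(\sqrt k)$, and $B_k\succ0$ by (5.5). By (5.10), $z_k=-\sum_{j\ge k}\zeta_j$ is well defined and is $O(k^{-1/2})$. Estimates (5.8) and (5.9) give (ii) with $\bar g_k=(\alpha_k,0)^T$, $\bar e_k=(0,1)^T$ and $\varsigma_k=(-1)^k$. Condition (i) is Lemma 5.2(c). □

**Theorem 5.2.** *Let $\gamma>1/2$, $1/(2\gamma)<p\le1$ and $0\le\phi\le1$. For every integer $r\ge2$, the update (2.13) has a $C^r$ failure with $\|B_k\|=O(k^p)$ and $y_k^Td_k/d_k^TB_kd_k\to1$.*

*Proof.* Choose $T>2r/\min\{p,2\gamma p-1\}$ and $\theta=2/T$. Take $u_k=(1+k^{-\theta})\bar u_k$. Then
$$D_k:=u_{k+1}-u_k=(1+k^{-\theta})\bar D_k+O(1/k),$$
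and $D_k^TD_{k+1}=O(1/k)$ by Lemma 5.2(b). Let $z\in R^3$. Define $J$ by $Je_1=e_2$, $Je_2=e_3$ and $Je_3=-e_1$, and put $h_k=J^ke_1$. Any three consecutive $h_k$ are orthonormal, and $h_{k+3}=-h_k$.

With scalars $\omega_k\in[-1,1]$ to be chosen, set
$$\zeta_k=h_k+\omega_kh_{k-1},\qquad S_k=\operatorname{diag}(k^{-p/2}I,\ k^{p/2}I),$$
$$d_k=(D_k,\ k^{-p}\zeta_k),\qquad y_k=S_k^2d_k=(k^{-p}D_k,\ \zeta_k).$$
Start at a large $k_0$ with $B_{k_0}=S_{k_0}^2$ and $\omega_{k_0}=0$, and generate $B_k$ by (2.13). Then $B_{k+1}d_k=y_k$. Since $y_k^Td_k>0$, all the matrices are positive definite. Write $B_k=S_k(I+X_k)S_k$. We argue by induction under the hypothesis $\|X_k\|\le\eta$, where $\eta$ is a small constant. The implied constants below are independent of $\eta$ and $k_0$.

*One update.* Formula (2.13) is invariant under the scaling $(B,d,y)\mapsto(S_k^{-1}BS_k^{-1},S_kd,S_k^{-1}y)$. After this scaling, $d_k$ and $y_k$ coincide and are parallel to $(D_k,\zeta_k)$. Let $n_k$ be the unit vector in that direction. Expanding as in the bounded deterioration analysis of [1], we find that the scaled update of $I+X_k$ is
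$$I+X_k-\frac{(n_k+X_kn_k)(n_k+X_kn_k)^T}{1+n_k^TX_kn_k}+n_kn_k^T+O(\|X_k\|^2),$$
which equals $I+(I-n_kn_k^T)X_k(I-n_kn_k^T)+O(\|X_k\|^2)$. Let $P_k$ be the orthogonal projector onto $(\bar D_k,h_k)^\perp$. Since $S_{k+1}^{-1}S_k=I+O(1/k)$, we obtain
$$X_{k+1}=P_kX_kP_k+O\Big(\big(\|X_k\|+|\omega_k|+k^{-\theta}\big)\|X_k\|+1/k\Big). \tag{5.11}$$

*Choice of $\omega_{k+1}$.* The matrix $X_{k+1}$ does not depend on $\omega_{k+1}$. We have $G_k=-y_k+O(\|X_k\|)$ and $\zeta_k^T\zeta_{k+1}=\omega_{k+1}$. Hence, uniformly for $|\omega_{k+1}|\le1$,
$$N_k=y_{k+1}+O(\|X_k\|+1/k),\qquad G_k^TN_k=-\omega_{k+1}+O(\|X_k\|+1/k).$$
For small $\eta$ and large $k_0$, the intermediate value theorem gives $\omega_{k+1}=O(\|X_k\|+1/k)$ for which (iii) holds.

*Contraction.* The eigenvalues of $J$ are $-1$ and $e^{\pm i\pi/3}$, so the spectra of $R$ and $J$ are disjoint. Therefore any $L=4T+7$ consecutive vectors $(\bar D_k,h_k)$ span the space. A vector whose norm is preserved by $P_{k+L-1}\cdots P_k$ is orthogonal to all of them, and so is zero. The product thus has norm less than $1$. This norm is independent of $k$, because the products are orthogonally similar.

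For small $\eta$ and large $k_0$, (5.11) now gives
$$\|X_{k+L}\|\le\vartheta\|X_k\|+O(1/k)$$
with a constant $\vartheta<1$. Since $X_{k_0}=0$, it follows that $X_k=O(1/k)$, with a constant independent of $k_0$. This closes the induction for large $k_0$, and it also gives $\omega_k=O(1/k)$.

By summation by parts, $z_k=-\sum_{j\ge k}j^{-p}\zeta_j$ is well defined and is $O(k^{-p})$. Condition (ii) holds with $\bar g_k=-h_k$ and $\varsigma_k\bar e_k=h_{k+1}$, and (i) is Lemma 5.2(c). Finally, $X_k\to0$ gives $\|B_k\|=O(k^p)$ and $y_k^Td_k/d_k^TB_kd_k\to1$. Lemma 5.1 applies and preserves this ratio. □

**Remark 5.1.** Powell's damping of the BFGS update [12] acts only when $y_k^Td_k<0.2\,d_k^TB_kd_k$, so it does not prevent the failure in Theorem 5.2. The steps in both theorems are also full SQP steps. The funnel method of [8] accepts objective steps by (2.6)–(2.8), with $\gamma=1$ and the $\ell_1$ norm of the constraints. A tail of the run in Theorem 5.2 with $\gamma=1$ passes that test as well.

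**Remark 5.2.** The problem in Theorem 5.1 has $4T+8$ variables. For $r=2$ and the value $\gamma=2.1$ used in [9], one may take $T=9$, which gives $44$ variables. The dimension increases with $r$ and as $\gamma$ decreases to $1$. These are worst-case examples. We make no claim of failure for $C^\infty$ problems or for generic initial data.

Together, Theorems 4.2 and 5.1 determine the threshold. For $\gamma\ge1/2$, consider bounded infinite runs of Algorithm 2.1 with the PSB update on $C^2$ problems whose constraint gradients are independent everywhere. All such runs have a stationary limit point if and only if $\gamma\le1$.

## References

[1] C.G. Broyden, J.E. Dennis and J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.*, **12** (1973), 223-245.

[2] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.*, **20** (2010), 2833-2852.

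[3] Z.W. Chen and Y.H. Dai, A line search exact penalty method with bi-object strategy for nonlinear constrained optimization, *J. Comput. Appl. Math.*, **300** (2016), 245-258.

[4] Y.H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.*, **13** (2002), 693-701.

[5] J.E. Dennis and J.J. Moré, Quasi-Newton methods, motivation and theory, *SIAM Rev.*, **19** (1977), 46-89.

[6] Y. Diouane, M.L. Habiboullah and D. Orban, Complexity of trust-region methods in the presence of unbounded Hessian approximations, arXiv:2408.06243.

[7] N.I.M. Gould and Ph.L. Toint, Nonlinear programming without a penalty function or a filter, *Math. Program.*, **122** (2010), 155-196.

[8] D. Kiessling, S. Leyffer and C. Vanaret, A unified funnel restoration SQP algorithm, arXiv:2409.09208.

[9] C.X. Kou, Z.W. Chen, Y.H. Dai and H.F. Han, An augmented Lagrangian trust region method with a bi-object strategy, *J. Comput. Math.*, **36** (2018), 331-350.

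[10] G. Leconte and D. Orban, Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization, arXiv:2312.15151.

[11] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, *Math. Program.*, **99** (2004), 49-61.

[12] J. Nocedal and S.J. Wright, Numerical Optimization, 2nd ed., Springer, 2006.

[13] M.J.D. Powell, A new algorithm for unconstrained optimization, in Nonlinear Programming, J.B. Rosen, O.L. Mangasarian and K. Ritter, eds., Academic Press, New York, 1970, 31-65.

[14] M.J.D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, *Math. Program.*, **29** (1984), 297-303.

[15] Ph.L. Toint, Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space, *IMA J. Numer. Anal.*, **8** (1988), 231-252.

[16] X. Wang and Y.X. Yuan, An augmented Lagrangian trust region method for equality constrained optimization, *Optim. Methods Softw.*, **30** (2015), 559-582.

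[17] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.*, **1** (1935), 514-517.

[18] Y.X. Yuan, Conditions for convergence of trust region algorithms for nonsmooth optimization, *Math. Program.*, **31** (1985), 220-228.
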